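# Summing over All Edit Scripts — Exact Heat Kernels from Mapping Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin and Kuboyama proposed to compare two structured objects by summing over all edit scripts between them, but replaced this infinite sum with a finite one over partial correspondences. We determine when the full sum, with scripts of length L weighted by t^L/L!, is itself of that finite form. For any positively weighted class of structures closed under deletion of components, this happens for all edit costs if and only if insertions obey a Pólya urn rule. The effective costs then come from one matrix exponential. We find all weights that obey the rule on unordered trees with one permanent leaf, and show that none does on ordered binary trees or under unrestricted tree edit operations.

We then go past this obstruction. Consider rooted binary trees, ordered or unordered, with letters on all vertices. Leaves are inserted and deleted together with their parents, at rates that do not depend on the existing letters, and letters mutate reversibly. We give an exact formula for the heat kernel of this process. For trees with n and m leaves it takes O(nm) arithmetic operations, given two tables obtained from a one-dimensional birth-and-death chain. The formula also covers ordered forests of any degree, with deletion restricted to leaves and last siblings. In contrast, if leaves are only moved within a fixed leaf set, the first nonzero Taylor coefficient of the heat kernel is #P-hard to compute.

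## 1. Introduction

The mapping kernel of Shin and Kuboyama (2008) extends the convolution kernel of Haussler (1999), and one of its purposes is to obtain kernels from edit distances. An edit distance records only the cheapest script that turns x into y. Shin and Kuboyama suggested using every script σ, with its cost γ(σ):

$$\sum_{\sigma:\,x\to y} e^{-\gamma(\sigma)}. \tag{1}$$

The intended meaning of Eq. (1) is the probability that x evolves into y. To make the sum finite, they kept only the scripts that touch each component once, and ignored the order of operations. What remains is their edit-cost-distribution kernel, a sum over partial correspondences between x and y. It omits almost all histories, for instance every history in which a component appears and later disappears.

This paper asks whether the whole sum can be evaluated. As written, Eq. (1) diverges even for strings, because k insertions followed by k deletions can be made in at least (k!)² ways. We therefore weight a script of length L by t^L/L!, as in continuous time. When the weights of the operations form a Markov generator, the sum is a transition probability. When the generator is also reversible, it gives the heat kernel of the edit graph (Kondor & Lafferty, 2002), from which Matérn kernels follow by integration over t (Borovitskiy et al., 2021).

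Our first contribution is a necessary and sufficient condition for the whole sum to equal an edit-cost-distribution kernel with modified costs (Theorem 1). The condition says that inserting a component at a site adds a constant to the weight of that site and leaves the weights of the other sites unchanged. It plays the role for exact summation that transitivity plays for positive semidefiniteness.

Our second and main contribution is an exact heat kernel for trees (Theorem 2). Ordered trees violate the condition, and letters on branching vertices lie outside its scope. Nevertheless, the heat kernel of fully labeled binary trees is given by one short recursion over agreement subtrees. Even for ordered trees, the recursion runs over *unordered* agreement subtrees. To our knowledge, no polynomial-time formula was known for a process on labeled trees in which branching vertices can appear above existing vertices, and can disappear while their descendants survive.

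The closest earlier work is the following.

- Thorne, Kishino and Felsenstein (1991) solved the problem for strings with letter-independent deletion rates. Ethier and Griffiths (1993) obtained transition functions of a similar kind for unstructured populations.
- The solvable tree models of Holmes (2004) and of the graph alignment literature (Ganassali, 2024) create or destroy a branch together with everything below it.
- Aldous (2000) introduced a chain that moves leaves within a fixed leaf set, and Féray and Teyssier (2026) determined the order of its mixing time. Pal (2011) studied its version with independent insertions and deletions. Cutting such a process at surviving branch points is an idea from Pal (2011) and Forman et al. (2020).
- Commutation relations between insertion and deletion operators are an established tool (Stanley, 1988; Fulman, 2009; Petrov, 2013). Féray and Rivera-Lopez (2025) apply one to unlabeled binary trees. We use a version with letters, and factor the exponential by the method of Wei and Norman (1963).
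- Eremeev, Said and Borovitskiy (2026) construct heat and Matérn kernels on matchings. They find that the known bijection with phylogenetic trees does not carry these kernels over in a way that respects the geometry of trees.

Theorem 2 has two restrictions that should be kept in mind. It does not allow all of the tree edit operations of Tai (1979), and it lets the leaf set vary. Theorem 3 shows that keeping the leaf set fixed makes exact computation of the Taylor coefficients #P-hard.

## 2. The Script-Sum Kernel

We recall the edit-cost-distribution kernel (2.1), define the sum over all scripts (2.2), and state the criterion (2.3).

### 2.1. The Edit-Cost-Distribution Kernel

**Definition 1.** A *class* assigns to each finite set S a finite set of *structures* with component set S. To each injection S′ → S it assigns a restriction map, compatibly with identities and composition. There is exactly one structure ∅ without components. A *weight* is a positive function w on structures that is invariant under isomorphism.

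Fix a finite alphabet Σ. An *object* x is a structure with a letter x_i ∈ Σ on each component i, and |x| is its number of components. We write Iso(x, y) for the set of letter-preserving isomorphisms, and Aut y for Iso(y, y).

Let M_{x,y} be the set of isomorphisms between a restriction of x and a restriction of y, with letters ignored and the empty isomorphism included. This mapping system is transitive. For a matrix κ, a row vector u and a column vector v, all indexed by Σ, put

$$K_{\kappa,u,v}(x,y)=\sum_{\varphi\in M_{x,y}}\frac{1}{w(x|_{\operatorname{dom}\varphi})}\prod_{i\in\operatorname{dom}\varphi}\kappa(x_i,y_{\varphi(i)})\prod_{i\notin\operatorname{dom}\varphi}v(x_i)\prod_{j\notin\operatorname{im}\varphi}u(y_j). \tag{2}$$

For w = 1 this is the edit-cost-distribution kernel. Its substitution, insertion and deletion costs are −log κ, −log u and −log v.

### 2.2. The Sum over All Scripts

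A *site* of a structure x is a structure τ with one additional, designated component, whose deletion gives x. The weight of the site is ρ_x(τ) = w(τ)/w(x).

Given a real matrix Q, a row vector ι and a column vector δ, the edit operations on an object x are as follows.

- Replace the letter a of one component by b, with weight Q(a, b). The case a = b is allowed.
- Delete one component with letter a, with weight δ(a).
- Insert a component with letter b at a site τ, with weight ι(b)ρ_x(τ).

The weight of a script is the product of the weights of its operations. Let W_L(x, y) be the total weight of the scripts of length L that turn x into an object isomorphic to y. The *script-sum kernel* is the formal power series

$$\mathcal K_t(x,y)=\frac{|\operatorname{Aut}y|}{w(y)}\sum_{L\ge0}\frac{t^L}{L!}\,W_L(x,y). \tag{3}$$

### 2.3. Definition and Main Theorem

Let x′ arise from x by inserting a component j at a site τ′. Deleting j turns every site of x′ into a site τ of x. We then say that the former *lies over* τ.

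**Definition 2.** A weighted class is *Pólya* if there is a real constant c such that, for all x, τ and τ′,

$$\sum_{\sigma\text{ over }\tau}\rho_{x'}(\sigma)=\begin{cases}\rho_x(\tau)+c&\text{if }\tau=\tau',\\ \rho_x(\tau)&\text{otherwise.}\end{cases} \tag{4}$$

Let θ be the total weight of the sites of ∅. In a Pólya class, induction shows that the sites of x have total weight θ + c|x|.

**Example 1.** The following classes are Pólya.

- Strings, with w = 1. An insertion splits one gap into two, so c = θ = 1.
- Graphs, with w the Erdős–Rényi probability for a fixed edge density. Here c = 0 and θ = 1.
- *Anchored* unordered binary trees, with w = 1. These are rooted trees whose leaves are the components together with one permanent leaf, the anchor. Deleting a leaf also suppresses its parent. The sites are the edges, including one edge above the root. An insertion replaces one edge by three, so c = 2 and θ = 1.

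**Theorem 1.** *For a weighted class, the following are equivalent.*

1. *The class is Pólya.*
2. *For every finite alphabet and all Q, ι, δ, there are formal power series ζ, κ, u, v in t such that 𝒦_t = ζ K_{κ,u,v}.*

*When these hold, define a matrix B, a row vector h and a scalar d by*

$$\exp\left(t\begin{bmatrix}Q&-c\delta\\ \iota&0\end{bmatrix}\right)=\begin{bmatrix}B&*\\ h&d\end{bmatrix}.$$

*Then one can take*

$$u=\frac hd,\qquad v=\frac1d\int_0^tB\delta,\qquad \kappa=\frac Bd+c\,vu,\qquad \zeta=\exp\Big(\theta\int_0^tu\delta\Big). \tag{5}$$

The term c·vu has a simple meaning. A new component can be inserted next to an old one and take its place when the old one is deleted. Such a history looks like a substitution.

**Corollary 1.** *Let the class be Pólya with c ≥ 0 and θ > 0. Let ι, δ and the off-diagonal entries of Q be nonnegative, and run the edit operations at these rates. Put |ι| = Σ_b ι(b) and*

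$$Q(a,a)=-\sum_{b\ne a}Q(a,b)-\delta(a)-c|\iota|.$$

*Then, for every real t ≥ 0, the transition probability is*

$$P_t(x,y)=e^{-\theta|\iota|t}\,\frac{w(y)}{|\operatorname{Aut}y|}\,\zeta\,K_{\kappa,u,v}(x,y).$$

For strings, this recovers the model of Thorne et al. (1991) and allows its rates to depend on the letters. Both results are proved in Section 4.

## 3. Heat Kernels for Trees

### 3.1. Trees That Satisfy the Condition

We now allow an anchored tree to have internal vertices with any number k ≥ 2 of children. A vertex is suppressed when a deletion leaves it with one child. The sites are the edges and the internal vertices. The *spine* is the path from the edge above the root down to the anchor.

**Proposition 1.** *Normalize w(∅) = 1.*

1. *A weight on anchored unordered trees is Pólya if and only if its site weights are as follows, for some a, θ > 0 and c > max(2a, a + θ).*

| | edge | vertex with k children |
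|---|---|---|
| on the spine | θ | (k−1)(c−a) − θ |
| off the spine | a | (k−1)(c−a) − a |

2. *On anchored unordered binary trees, the Pólya weights are exactly w(x) = a^{|x|} with a > 0.*
3. *No weight is Pólya on ordered binary trees with leaves as components. No weight is Pólya on ordered forests with vertices as components and Tai's deletion.*

For θ = a, the table gives the growth rule of Marchal (2008).

*Proof.* The sites that lie over the site of a leaf j are the parent of j and the edge above j, together with the other two edges at the parent if it is binary. We say that j *touches* these sites. Every other site is alone over its image.

For sufficiency in part 1, give each internal vertex with k children a factor. It is the edge weight in its row of the table, times the vertex weights in that row for 2, …, k−1 children. Let w be the product of these factors. It has the stated site weights, and Eq. (4) follows by adding the weights of the touched sites.

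Conversely, Eq. (4) says that deleting a leaf that does not touch a site preserves the weight of that site. Delete such leaves as long as possible. A vertex site ends up with every remaining component as its child. Its weight is therefore a number ν\*_k on the spine, or ν_k off it.

An edge site ends up in one of four configurations on the spine, or one of four off it. To describe them, start from the edge above the anchor in ∅, or from the edge above the component in the one-component tree. Call its weight e₀. Attaching one leaf to it gives an upper part and a lower part, of weights e₁ and e₂. Attaching two leaves at separate points gives a middle part, of weight e₃.

With one leaf attached, insertions in the upper and lower parts give isomorphic trees, so e₁ = e₂. With two leaves attached, insertions in the top and middle parts give isomorphic trees, so e₁ = e₃. The left side of Eq. (4) for τ = τ′ is now the same for the edges of weights e₀ and e₁. Hence e₀ = e₁.

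So all spine edges have weight θ, and all other edges have a common weight a. Eq. (4) then gives

$$\nu_2=c-2a,\qquad \nu_2^*=c-a-\theta,\qquad \nu_{k+1}-\nu_k=\nu^*_{k+1}-\nu^*_k=c-a.$$

This proves part 1. Without vertex sites, the same argument gives c = 2a = a + θ, which proves part 2.

For part 3, take an edge of an ordered binary tree, and let l be the weight of the site on its left. Attaching a leaf on its right splits that site into an upper and a lower site, with weights l₁ + l₂ = l. Now attach two leaves on its right, one above the other. By Eq. (4), the three left sites have total weight l, the top one has weight l₁, and the bottom one has weight l₂. The middle one has weight zero, a contradiction.

Finally, take the forest with three isolated vertices 1, 2, 3. Let τ give a parent to {1, 2}, and let τ′ give a parent to {2, 3}. After the insertion at τ′, no site lies over τ, so Eq. (4) fails. □

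### 3.2. Fully Labeled Trees

Consider rooted binary trees without an anchor, either all unordered or all ordered. Leaves carry letters from Σ₀, and internal vertices carry letters from Σ₁. Let Q₀ and Q₁ be rate matrices that are reversible for positive distributions π₀ and π₁, and let 0 < 2λ < μ. The *tree edit process* has the following transitions.

- Each edge, including the one above the root, receives a new internal vertex with a new leaf at rate λ. Their letters are drawn from π₁ and π₀. In the ordered case, the side of the leaf is uniform. The empty tree receives a leaf at rate λ.
- Each leaf is deleted at rate μ, together with its parent if it has one.
- Letters change independently according to Q₀ and Q₁.

For a tree y with m ≥ 1 leaves, let π(y) be the product of the probabilities of its letters. Put ϖ(∅) = 1 and

$$\varpi(y)=\Big(\frac\lambda\mu\Big)^m\pi(y)\times\begin{cases}1/|\operatorname{Aut}y|&\text{(unordered)},\\ 2^{-(m-1)}&\text{(ordered)}.\end{cases}$$

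The *heat kernel* is H_t(x, y) = P_t(x, y)/ϖ(y). Its formula has three ingredients.

**Scalars.** For t > 0, put

$$\eta=e^{-(\mu-2\lambda)t},\quad u=\frac{\lambda(1-\eta)}{\mu-2\lambda\eta},\quad v=\frac{\mu u}{\lambda},\quad g=\sqrt{1-2u},\quad \alpha=\frac{\eta g^4}{uv}. \tag{6}$$

**Tables.** The number of leaves is a birth-and-death chain, with rates λ|2k−1| up and μk down. Let b_t be its transition matrix, and let b†_t count only the paths that avoid 0. Write c_s = s!/(2s−3)!!, where (−1)!! = 1, and put

$$R(n,m)=\frac{g\,c_m\,b_t(n,m)}{v^nu^m}-\sum_{s\ge1}\binom ns\binom ms c_s\,\alpha^s. \tag{7}$$

Define R† in the same way from b†_t. Neither table depends on the trees.

**Recursion.** Let p and q be vertices of x and y. Write p′ ≤ p if p′ is in the subtree at p, and write |p| for the number of leaves of that subtree. If p and q are both leaves (i = 0) or both internal (i = 1), put

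$$r(p,q)=e^{tQ_i}(x_p,y_q)/\pi_i(y_q).$$

For two leaves, put ξ = r − 1. For two internal vertices, there are two ways ω of pairing their children, and we denote the pairs by (p₁, q₁) and (p₂, q₂). In the unordered case, put ξ_ω = r − 1. In the ordered case, put ξ_ω = 2r − 1 if ω preserves left and right, and ξ_ω = −1 otherwise. Define

$$S(p,q)=\sum_{p'\le p,\;q'\le q}T(p',q'),\qquad S^\dagger(p,q)=S(p,q)+R^\dagger(|p|,|q|),$$

$$T(p,q)=\begin{cases}\alpha+\dfrac{g^2e^{-\mu t}}{uv}\,\xi(p,q)&\text{for two leaves},\\[2mm] \displaystyle\sum_\omega\Big[S(p_1,q_1)S(p_2,q_2)+\xi_\omega(p,q)\,S^\dagger(p_1,q_1)S^\dagger(p_2,q_2)\Big]&\text{for two internal vertices},\\[2mm] 0&\text{otherwise.}\end{cases} \tag{8}$$

**Theorem 2.** *Let x and y have n ≥ 1 and m ≥ 1 leaves, and let t > 0. The heat kernel of the tree edit process is*

$$H_t(x,y)=\frac{v^{\,n+m}}{g}\Big(S(\operatorname{root}x,\operatorname{root}y)+R(n,m)\Big). \tag{9}$$

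*It is strictly positive definite. Given the scalars, the two tables and the matrices e^{tQ_i}, it is computed with O(nm) arithmetic operations.*

The proof is in Section 5.

The tables can be obtained to any accuracy from exponentials of finite tridiagonal matrices. Indeed, reversibility gives b_t(n, K) ≤ (2λ/μ)^{K−n} for K ≥ n. Discarding the paths that exceed K therefore changes b_t(n, m) and b†_t(n, m) by at most 2λKt(2λ/μ)^{K−n}. The formula contains subtractions, and we make no claim about its stability in floating-point arithmetic.

Positive mixtures of the H_t are again strictly positive definite. They include the Matérn kernels ∫ t^{ν−1}e^{−βt}H_t dt with ν, β > 0, and their quadratures with positive weights.

**Example 2.** Take ordered trees with Q₀ = Q₁ = 0 and one internal letter, and let a, b, e be distinct leaf letters. Five scripts of length two lead from the tree (a, b) to (a, e), and three lead to (e, a). As t → 0, T tends to 1 on leaves with different letters, and R†(1, 1) tends to −1/2. The dominant term T(a, a) thus enters Eq. (9) with coefficient 1 + 1 ± 1/2. This is 5/2! or 3/2!, as it should be.

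The theorem also applies to ordered forests of arbitrary degree.

**Corollary 2.** *Consider the following process on ordered forests with letters in Σ₁.*

- *A vertex is deleted at rate μ if it is childless, and at a further rate μ if it is the last of its siblings. Its children take its place.*
- *For each suffix, possibly empty, of a list of children or of the list of roots, a childless vertex is inserted before the suffix at rate λ/2. A parent of the suffix is also inserted at rate λ/2.*
- *New letters are drawn from π₁, and letters change according to Q₁.*

*Its heat kernel is given by Eq. (9) for the first-child, next-sibling encodings of the forests, with the step from 1 to 0 removed from the chain that defines b_t.*

We can also recover the distribution of lengths over all scripts.

**Corollary 3.** *Fix the alphabets. Count each insertion, deletion and change of letter in the tree edit process as one operation. The number of scripts of exactly L operations that turn x into y can be computed with a number of arithmetic operations polynomial in n + m + L.*

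### 3.3. Trees with a Fixed Leaf Set

In phylogenetics, the leaves often carry distinct names from a fixed set. A *leaf move* deletes a leaf and reinserts the same leaf on an edge. Performing every move at rate one gives the rooted form of the chain of Aldous (2000).

The least number L of moves between two trees is determined by their maximum agreement subtree, so it is computable in polynomial time. The first nonzero Taylor coefficient of the transition probability is the number of shortest scripts divided by L!.

**Theorem 3.** *Counting the shortest scripts of leaf moves between two rooted unordered binary trees on the same leaf set is #P-hard under Turing reductions, even for caterpillars.*

Unless #P-hard functions are computable in polynomial time, there is thus no polynomial-time counterpart of Corollary 3 for leaf moves. The kernel H_t can still be restricted to the trees on a fixed leaf set. It remains strictly positive definite there, and it is invariant under renaming of the leaves when π₀ and Q₀ are. Its scripts may pass through trees with missing or repeated names.

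## 4. Proof of Theorem 1

### 4.1. Key Lemma

Let V be the real vector space whose basis is the set of isomorphism classes of objects. It is graded by size. Give it the nondegenerate symmetric form ⟨x, y⟩ = |Iso(x, y)|/w(x).

Let U(u), D(v) and E(X) send an object to the weighted sum of the results of one insertion, one deletion and one substitution. The weights are those of 2.2, with u, v, X in place of ι, δ, Q. Let Γ(X) replace all letters at once, with the product of the corresponding entries of X as weight. The operator N = E(I) multiplies an object by its size. For

$$G=U(\iota)+E(Q)+D(\delta),$$

Eq. (3) reads 𝒦_t(x, y) = ⟨e^{tG}x, y⟩.

Choosing a site of x and an isomorphism of the extended object with y is the same as choosing a component j of y and an isomorphism of x with y − j. Hence U(u) is adjoint to D(uᵀ). Deletions commute, so the operators U(u) commute with each other as well.

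The vector e^{D(v)}x is the sum of all restrictions of x, each weighted by the product of v over the deleted components. By adjointness,

$$\big\langle e^{U(u)}\,\Gamma(\kappa)\,e^{D(v)}x,\;y\big\rangle=K_{\kappa,u,v}(x,y). \tag{10}$$

The following identities hold in every class, directly from the definitions:

$$[E(X),U(u)]=U(uX),\qquad D(v)\Gamma(X)=\Gamma(X)D(Xv),\qquad \Gamma(\kappa)'=E(\kappa^{-1}\kappa')\,\Gamma(\kappa). \tag{11}$$

A prime on a series denotes its derivative in t.

**Lemma 1.** *Let V₁ be a graded subspace of V that is invariant under the operators above. Suppose that, for some constants c and θ and all u and v,*

$$[D(v),U(u)]=(uv)(\theta+cN)+c\,E(vu)\quad\text{on }V_1. \tag{12}$$

*Then e^{tG} = ζ e^{U(u)}Γ(κ)e^{D(v)} on V₁, where u(0) = 0, v(0) = 0, κ(0) = I, ζ(0) = 1 and*

$$u'=\iota+uQ+c(u\delta)u,\qquad \kappa'=\kappa\big(Q+c\,\delta u+c(u\delta)I\big),\qquad v'=\kappa\delta,\qquad \zeta'=\theta(u\delta)\zeta. \tag{13}$$

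*Proof.* Write U = U(u). By Eqs. (11) and (12), [[D(δ), U], U] = 2c(uδ)U, so all higher commutators vanish. Expanding e^{−U}Ge^{U} in commutators gives

$$e^{-U}Ge^{U}=U\big(\iota+uQ+c(u\delta)u\big)+E\big(Q+c\,\delta u+c(u\delta)I\big)+D(\delta)+\theta\,u\delta.$$

Let Φ = ζe^{U}Γ(κ)e^{D(v)}. By Eq. (11),

$$\Phi'=\zeta e^{U}\Big(U(u')+E(\kappa^{-1}\kappa')+D(\kappa^{-1}v')+\zeta'/\zeta\Big)\Gamma(\kappa)e^{D(v)}.$$

So Eq. (13) implies Φ′ = GΦ. Since Φ(0) is the identity, Φ = e^{tG}. □

### 4.2. (1) Implies (2)

We verify Eq. (12) on all of V. In D(v)U(u)x, deleting the component just inserted contributes (uv)(θ + c|x|)x.

Now let an old component j be deleted. Apply Eq. (4) to x − j, with τ′ the site of j. The contribution is v(x_j) times the sum of two terms. One is U(u)(x − j). The other is c times the object x with the letter of j replaced according to u. Summing over j gives U(u)D(v)x + cE(vu)x.

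Lemma 1 and Eq. (10) now prove condition 2. It remains to check that Eq. (5) solves Eq. (13). The upper right block of the matrix exponential is −c∫₀ᵗBδ = −cdv, and

$$h'=hQ+d\iota,\qquad d'=-c\,h\delta,\qquad B'=BQ-cd\,v\iota.$$

The first two equations give the equation for u. They also give v′ = Bδ/d + c(uδ)v = κδ. Finally,

$$\kappa'=\Big(\frac{BQ}d-c\,v\iota+c(u\delta)\frac Bd\Big)+c\,\kappa\delta u+c\,v\big(\iota+uQ+c(u\delta)u\big)=\kappa Q+c\,\kappa\delta u+c(u\delta)\kappa.\qquad\square$$

### 4.3. (2) Implies (1)

If ∅ is the only structure, there is nothing to prove. Otherwise fix x, τ and τ′, and take an alphabet with |x| + 2 letters. Let Q = 0, and let all entries of ι and δ be 1. Write U = U(ι) and D = D(δ). By Eq. (10), condition 2 says that

$$e^{t(U+D)}=\zeta\,e^{U(u)}\Gamma(\kappa)e^{D(v)}$$

entry by entry. Compare the terms of order zero and one on objects of size at most one. This gives

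$$\zeta=1+O(t^2),\qquad \kappa=I+O(t^2),\qquad u=t\iota+O(t^2),\qquad v=t\delta+O(t^2).$$

The size-preserving part of the second derivative at 0 then gives

$$DU-UD=\zeta''(0)+E(\kappa''(0)). \tag{14}$$

Put distinct letters on x, and let a and b be the two unused letters. Apply Eq. (14) to τ′ with the letter a on its new component. Read off the coefficient of τ with the letter b on its new component. Since the letters are distinct, no two sites give isomorphic objects, and we obtain

$$\sum_{\sigma\text{ over }\tau}\rho_{x'}(\sigma)-\rho_x(\tau)=\kappa''(0)(a,b)\cdot\mathbf 1[\tau=\tau'].$$

The same argument applies with ∅ in place of x, keeping the alphabet and the letters a and b. It shows that κ″(0)(a, b) depends only on the weighted class. This number is the required constant c. □

### 4.4. Real Time

**Lemma 2.** *Consider a Markov chain on objects with finitely many transitions from each state, each changing the size by at most one. Killing is allowed. Suppose that the total rate at x is at most C(|x| + 1). Then P_t(x, y) is real analytic on [0, ∞). Its Taylor series at 0 is the corresponding entry of the formal exponential of the generator.*

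*Proof.* Let A be the generator. By the backward equation, the L-th derivative of P_t(x, y) is the finite sum Σ_z A^L(x, z)P_t(z, y). Its absolute value is at most (2C)^L(|x|+1)⋯(|x|+L), uniformly in t. Taylor's theorem gives both claims. □

*Proof of Corollary 1.* The generator is G − θ|ι|. By Theorem 1 and Lemma 2, the formula holds up to the first zero of d. If c = 0, then d = 1. If c > 0, then up to that zero

$$e^{-\theta|\iota|t}\,d^{-\theta/c}=P_t(\emptyset,\emptyset)\le1,$$

so d cannot tend to 0. □

## 5. Proof of Theorem 2

We first ignore letters and order (5.1). We then restore them by expanding over sets of surviving vertices (5.2), and sum the expansion (5.3).

### 5.1. Shapes

A *shape* is an unordered tree without letters. The shape X_t of the tree edit process is itself a Markov chain. For shapes x and y, let F(x, y) be the sum of α^{|φ|} over the nonempty φ ∈ M_{x,y}. These are the agreement subtrees of x and y, counted with their isomorphisms.

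**Lemma 3.** *Let the shape process start at x.*

1. *Let x and y be anchored, with n and m leaves besides the anchor, which is never deleted. Then*

$$\mathbb E\,|\operatorname{Iso}(X_t,y)|=g\,v^nu^m\sum_{\varphi\in M_{x,y}}\alpha^{|\varphi|}.$$

2. *Let x and y have no anchor, and n, m ≥ 1 leaves. Then*

$$\mathbb E\,|\operatorname{Iso}(X_t,y)|=g^{-1}v^nu^m\big(F(x,y)+R(n,m)\big).$$

*If the histories that visit the empty tree are discarded, part 2 holds with R† in place of R.*

*Proof.* Take one letter, c = 2, ι = λ, δ = μ and Q = −(2λ + μ). Eq. (13) becomes

$$u'=(\lambda-\mu u)(1-2u),\qquad \kappa=u'/\lambda,\qquad v=\mu u/\lambda.$$

Its solution is given by Eq. (6), with κ = ηg⁴ = αuv. Moreover, exp ∫₀ᵗ(μu − λ) = g. Part 1 is therefore Corollary 1 with θ = 1.

For part 2, work in the class of unanchored shapes with w = 1. Let r_n be the distribution of the shape of a uniformly random binary tree with n named leaves. Insertion on a uniform edge preserves uniformity (Rémy, 1985), and so does deletion of a leaf. Hence

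$$Ur_n=|2n-1|\,r_{n+1},\qquad Dr_n=n\,r_{n-1},$$

where U = U(1) and D = D(1). There are (2s−3)!! trees with s named leaves, so ⟨r_s, z⟩ = c_s for every shape z with s ≥ 1 leaves. Starting from r_n, the expectation is therefore c_m b_t(n, m).

Let V₁ consist of the vectors whose coefficients sum to zero in each size. It contains x − r_n, and it is invariant under U, D and N. It has no part of size 0 or 1, so on V₁ the generator is

$$\lambda U+\mu D-(2\lambda+\mu)N+\lambda.$$

Eq. (4) holds with c = 2 at every nonempty tree, and a tree with n ≥ 1 leaves has 2n − 1 sites. The computation in 4.2 thus proves Eq. (12) on V₁, with θ = −1. By Lemmas 1 and 2, the contribution of x − r_n is

$$g^{-1}\big\langle\kappa^Ne^{vD}(x-r_n),\,e^{uD}y\big\rangle=g^{-1}v^nu^m\Big(F(x,y)-\sum_{s\ge1}\binom ns\binom msc_s\alpha^s\Big).$$

Adding the two contributions proves part 2. A change of the rates at sizes 0 and 1 does not affect V₁, and only changes b_t. This proves the last statement. □

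### 5.2. Surviving Vertices

Track the identity of every vertex. An internal vertex has two *branches*, each consisting of the subtree at a child and the edge above that child. The branches keep their identities while the vertex lives. The vertex dies exactly when one of its branches loses its last leaf.

Condition on the history of the shape, with identities. At time t, the vertices born after time 0 have independent letters with laws π₀ and π₁. In the ordered case, they also have independent uniform orientations. A surviving vertex has a letter drawn from the appropriate row of e^{tQ_i}, and it keeps its orientation.

Sum, over the isomorphisms ψ from the shape X_t to the shape of y, the probability that ψ preserves letters, and orientations if there are any. If the final tree is isomorphic to y, the number of such ψ is |Aut y| in the unordered case and 1 in the ordered case. Otherwise it is 0. Dividing by the probabilities that fresh vertices would have, we get

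$$\Big(\frac\lambda\mu\Big)^mH_t(x,y)=\mathbb E\sum_\psi\prod_{p\text{ survives}}\big(1+\xi(p,\psi p)\big)=\sum_{Z}\mathbb E\Big[\mathbf 1[Z\text{ survives}]\sum_\psi\prod_{p\in Z}\xi(p,\psi p)\Big]. \tag{15}$$

Here Z runs over all sets of vertices of x. At an internal vertex, ξ means ξ_ω for the pairing of branches induced by ψ.

Apply the right side of Eq. (15) to the subtrees at p and q, discard the histories that visit the empty tree, and divide by v^{|p|}u^{|q|}. Let A₀(p, q) be the term with Z = ∅, and let A₁(p, q) be the sum of the other terms. By Lemma 3,

$$gA_0(p,q)=F(p,q)+R^\dagger(|p|,|q|). \tag{16}$$

For Z ≠ ∅, let z be the lowest common ancestor of Z. If Z survives, so does z. Indeed, either z ∈ Z, or each branch of z contains a survivor and never becomes empty.

While z lives, the process consists of independent parts:

- The part outside the subtree at z is an anchored process, with z as its anchor.
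- If z is internal, each branch is an unanchored process. The vertex z survives exactly when neither branch becomes empty.
- If z is a leaf, it survives with probability e^{−μt}.

An isomorphism ψ is specified by z′ = ψ(z), an isomorphism of the outer parts and, for internal z, a pairing ω and isomorphisms of the two branches. Part 1 of Lemma 3 gives

$$A_1(p,q)=g\sum_{z\le p,\;z'\le q}\;\sum_\varphi\alpha^{|\varphi|}\,J(z,z'). \tag{17}$$

Here φ runs over the mappings between the two anchored outer parts. For two leaves, J(z, z′) = e^{−μt}ξ(z, z′)/(uv). For a leaf and an internal vertex, J = 0. For two internal vertices,

$$J(z,z')=\sum_\omega\Big[\xi_\omega(z,z')\prod_{i=1,2}(A_0+A_1)(z_i,z_i')+\prod_{i=1,2}A_1(z_i,z_i')\Big]. \tag{18}$$

The first term is the case z ∈ Z, in which Z is arbitrary within both branches. The second is the case z ∉ Z, in which Z must meet both branches.

### 5.3. The Recursion

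Put Y = gA₁. Group the terms of F(p, q) by the roots (p′, q′) of the two agreement subtrees. Group the terms of Y(p, q) in Eq. (17) in the same way, counting the anchors as part of the subtrees. Then

$$F(p,q)=\sum_{p'\le p,\;q'\le q}T_F(p',q'),\qquad Y(p,q)=\sum_{p'\le p,\;q'\le q}T_Y(p',q').$$

For two leaves, T_F = α and T_Y = g²J. Both vanish on a leaf and an internal vertex. For two internal vertices, let a subscript i denote evaluation at the i-th pair of children. Then

$$T_F=\sum_\omega F_1F_2,\qquad T_Y=g^2J+\sum_\omega(Y_1F_2+F_1Y_2).$$

In T_Y, the term g²J comes from the empty φ. If φ is not empty, one pair of branches contains the anchors, and the other contains a nonempty agreement subtree without anchors.

By Eqs. (16) and (18),

$$g^2J=\sum_\omega\Big[\xi_\omega\,(F+Y+R^\dagger)_1\,(F+Y+R^\dagger)_2+Y_1Y_2\Big].$$

Adding T_F and T_Y shows that F + Y satisfies Eq. (8). Hence F + Y = S.

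Return to Eq. (15) for the whole process. A history in which a nonempty Z survives never visits the empty tree. The term with Z = ∅ is given by part 2 of Lemma 3. Therefore

$$\Big(\frac\lambda\mu\Big)^mH_t(x,y)=g^{-1}v^nu^m\big(F+Y+R(n,m)\big),$$

with F and Y evaluated at the roots. Since v = μu/λ, this is Eq. (9).

For the running time, also store Σ_{q′≤q} T(p, q′). This quantity, S(p, q) and T(p, q) are each obtained from a constant number of earlier entries.

Finally, the correspondence between insertions and deletions used in 4.1 gives detailed balance with respect to ϖ. So P_t is a strongly continuous semigroup of self-adjoint contractions on ℓ²(ϖ). By the spectral theorem, ⟨P_t f, f⟩_ϖ > 0 for f ≠ 0. Taking f = Σ_i a_i 1_{x_i}/ϖ(x_i), with distinct trees x_i and a ≠ 0, gives Σ_{i,j} a_i a_j H_t(x_i, x_j) > 0. □

### 5.4. The Corollaries

*Proof of Corollary 2.* Encode the empty forest by a leaf. Encode a nonempty forest by an internal vertex that carries the letter of its first root. The left subtree encodes the children of that root, and the right subtree encodes the remaining trees.

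The edges of the encoding correspond to the suffixes in the statement. Deleting a left leaf deletes a childless vertex, and deleting a right leaf deletes a last sibling. So the process is the ordered tree edit process with |Σ₀| = 1, except that a sole leaf is never deleted.

Since ξ vanishes on leaves, only sets Z of internal vertices contribute to Eq. (15). If a nonempty such set survives, the tree always has at least two leaves. The exception therefore affects only the term Z = ∅ for the whole tree. There, by the proof of Lemma 3, it changes only b_t. □

*Proof of Corollary 3.* Let every leaf also kill the whole process at rate χ ≥ 0. Allow arbitrary rates of insertion and killing at the empty tree. The new clocks respect the independence used in 5.2, so the proof goes through with three changes:

- The series u, v, κ solve Eq. (13) with Q = −(2λ + μ + χ). We put α = κ/(uv) and g = exp ∫₀ᵗ(μu − λ).
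- The factor e^{−μt} becomes e^{−(μ+χ)t}.
- The matrices b_t and b†_t use the new rates.

Multiplying S(p, q) by v^{|p|}u^{|q|} removes all divisions by u and v. The resulting formula for P_t is an identity of power series whose coefficients are polynomials in λ, μ, χ and the rates at the empty tree. It therefore holds for all real values of these parameters.

Take π₀ and π₁ uniform, and choose the rates so that every operation has rate 1. On nonempty trees, the diagonal of the generator is an affine function of the number of leaves. Choose χ and the killing rate at the empty tree so that the diagonal is a constant C everywhere. Then e^{−Ct}P_t(x, y) is the exponential generating function of the scripts.

Run the recursion on series truncated after t^L. The required coefficients of b_t and b†_t come from tridiagonal matrices of order at most n + L + 1. □

## 6. Proof of Theorem 3

We reduce from counting the perfect matchings of a bipartite graph (Valiant, 1979). Let the graph have k vertices on each side, and let K be at least its maximum degree.

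### 6.1. Construction

A caterpillar is described by the order of its leaves from the bottom up. The trees x and y share a set A of leaves, which appear in the same order in both. They are arranged in blocks, with one *gap* between each two consecutive blocks.

Every other leaf belongs to a set B. It *departs* from one gap in x and *arrives* in a different gap in y. The order within each gap is arbitrary. There is one gap for each vertex of the graph, and there are further private gaps, each used by only one leaf. The leaves of B are as follows.

- Each edge of the graph gives a leaf that goes from the gap of its left end to the gap of its right end.
- Leaves going to or from private gaps bring each left gap up to K departures, and each right gap up to K arrivals.
- Each left gap has one arrival from a private gap. Each right gap has one departure to a private gap.

Every block has |B| + 1 leaves.

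Suppose that x and y agree on a set of at least |A| leaves. This set meets every block. It cannot contain a leaf e ∈ B. Otherwise take a leaf of the set from the bottom block, and another from a block between the two gaps of e. Together with e, they induce different trees in x and y. So the set is A.

The unmoved leaves of any script form a set on which x and y agree. Hence the shortest scripts are those that move each leaf of B exactly once and move nothing else.

### 6.2. Counting

Fix the order of the moves. A script ends at y exactly when each moved leaf is placed correctly relative to A and to the leaves moved before it. The choices in different gaps are independent, and a private gap allows one choice.

In a left gap, suppose that j departing leaves are still present when the arrival occurs. The arriving leaf can use any of 2j + 1 edges.

In a right gap, suppose that j leaves arrive before the departure. Their sequence of insertions is determined by the tree present just before the departure. This tree is the prescribed arrangement of the j leaves, with the departing leaf attached to any of its 2j + 1 edges. Later insertions are forced.

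Generate the order from independent uniform times t_e ∈ [0, 1], and put s_e = 2t_e − 1. Average first over the time of the single arrival of each left gap, and over the time of the single departure of each right gap. A left gap then contributes

$$1+2\sum_et_e=K+1+\sum_es_e,$$

where the sums run over its K departures. A right gap contributes K + 1 − Σ_e s_e, summed over its K arrivals.

The s_e are independent, with mean 0 and variance 1/3. Expand the product over all gaps. A term has nonzero mean only if each of its variables is chosen at both ends of an edge of the graph. The chosen edges then form a matching. Therefore

$$\frac{\#\{\text{shortest scripts}\}}{|B|!}=\sum_{\text{matchings }M}\Big(-\frac13\Big)^{|M|}(K+1)^{2k-2|M|}.$$

The right side is a polynomial of degree 2k in K + 1, so 2k + 1 values of K determine it. Its constant term is (−1/3)^k times the number of perfect matchings. □

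## References

Aldous, D. (2000). Mixing time for a Markov chain on cladograms. *Combinatorics, Probability and Computing*, *9*, 191–204.

Borovitskiy, V., Azangulov, I., Terenin, A., Mostowsky, P., Deisenroth, M. P., & Durrande, N. (2021). Matérn Gaussian processes on graphs. *Proc. of AISTATS*.

Eremeev, D., Said, S., & Borovitskiy, V. (2026). Heat and Matérn kernels on matchings. arXiv:2604.14331.

Ethier, S. N., & Griffiths, R. C. (1993). The transition function of a Fleming–Viot process. *Annals of Probability*, *21*, 1571–1590.

Féray, V., & Rivera-Lopez, K. (2025). Up-down chains and scaling limits: application to permuton- and graphon-valued diffusions. arXiv:2512.20338.

Féray, V., & Teyssier, L. (2026). The Aldous chain on cladograms mixes in order n² steps. arXiv:2609.16955.

Forman, N., Pal, S., Rizzolo, D., & Winkel, M. (2020). Projections of the Aldous chain on binary trees: intertwining and consistency. *Random Structures & Algorithms*, *57*. arXiv:1802.00862.

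Fulman, J. (2009). Commutation relations and Markov chains. *Probability Theory and Related Fields*, *144*, 99–136.

Ganassali, L. (2024). The graph alignment problem: fundamental limits and efficient algorithms. arXiv:2404.12418.

Haussler, D. (1999). *Convolution kernels on discrete structures* (Technical Report UCSC-CRL-99-10). University of California at Santa Cruz.

Holmes, I. (2004). A probabilistic model for the evolution of RNA structure. *BMC Bioinformatics*, *5*, 166.

Kondor, R. I., & Lafferty, J. (2002). Diffusion kernels on graphs and other discrete input spaces. *Proc. of ICML* (pp. 315–322).

Marchal, P. (2008). A note on the fragmentation of a stable tree. *Fifth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings.

Pal, S. (2011). On the Aldous diffusion on continuum trees. I. arXiv:1104.4186.

Petrov, L. (2013). sl(2) operators and Markov processes on branching graphs. *Journal of Algebraic Combinatorics*, *38*. arXiv:1111.3399.

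Rémy, J.-L. (1985). Un procédé itératif de dénombrement d'arbres binaires et son application à leur génération aléatoire. *RAIRO Informatique Théorique*, *19*, 179–195.

Shin, K., & Kuboyama, T. (2008). A generalization of Haussler's convolution kernel — mapping kernel. *Proc. of ICML*.

Stanley, R. P. (1988). Differential posets. *Journal of the American Mathematical Society*, *1*, 919–961.

Tai, K. C. (1979). The tree-to-tree correction problem. *Journal of the ACM*, *26*, 422–433.

Thorne, J. L., Kishino, H., & Felsenstein, J. (1991). An evolutionary model for maximum likelihood alignment of DNA sequences. *Journal of Molecular Evolution*, *33*, 114–124.

Valiant, L. G. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, *8*, 189–201.

Wei, J., & Norman, E. (1963). Lie algebraic solution of linear differential equations. *Journal of Mathematical Physics*, *4*, 575–581.
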